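\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Damping-Induced Self-Recovery in\\
Mechanical Systems with\\ Several Unactuated Cyclic Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Damping-induced self-recovery is the return of the unactuated cyclic variables
of a mechanical system, started from rest, to their initial values as the
actuated variables slow to a halt. Chang and Jeon proved it for any number of
cyclic variables. They assume uniform bounds on the inertia and a damping
matrix that is the Hessian of a potential. The potential must have a single
critical point, a minimum, and far from this point the potential must stay away
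from its minimum value and its gradient away from zero. We give a shorter proof
under the same hypotheses. Instead of trapping the trajectory in sublevel sets
of the potential, we evaluate the momentum balance at one instant, at which the
potential plus the logarithm of time is largest. The resulting estimate also
gives their boundedness theorem, in which the actuated velocities are only
bounded and the potential and the norm of its gradient tend to infinity at
infinity.
\end{abstract}

\section{Introduction}

A person who sits on a swivel stool and spins a wheel about a vertical axis
sets the stool turning the other way. If the bearing of the stool is
frictionless, braking the wheel leaves the stool wherever it happens to be. If
the bearing has viscous friction, the stool unwinds all the turns it has made
and tends to its original position. This effect is known as damping-induced
self-recovery. Its companion, damping-induced boundedness, is that a wheel of
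bounded speed can turn the stool only through a bounded angle. Both come from
the fact that the viscous torque is a total time derivative, so that the
momentum balance can be integrated once.

For one cyclic variable, the effect was demonstrated and explained informally
by Ruina \cite{Ru10}, discussed for constant damping by Gregg \cite{Gr10}, and
proved for position-dependent damping by Chang and Jeon \cite{ChJe13a}. Fluid
models are studied in \cite{ChJe13c,KoGeBa17}. The theorem for several cyclic
variables is due to Chang and Jeon \cite{ChJe13b}. They reduce the dynamics to
a forced gradient equation for a potential $U_\mu$ and then use a trapping
argument: given a tolerance, they choose a sublevel set of $U_\mu$, bound the
gradient from below outside it, deduce that $U_\mu$ eventually decreases there
at a uniform rate, and conclude that the trajectory enters the set and stays in
it. Boundedness is proved by a separate argument. The closest later work that
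we know is on input-to-state stability of perturbed gradient flows, by Sontag
\cite{So21} and by Cui, Jiang and Sontag \cite{CuJiSo24}. Their general
theorems on such flows are stated for a constant scalar gain and a coercive
potential. Their method can be adapted to the mechanical problem and shortens
the decay estimate, but it too needs a lower bound for the gradient in terms of
the potential, followed by a trapping or comparison argument.

This paper proves both theorems of \cite{ChJe13b}, under their original
hypotheses, without either of these steps. Given $t$, we take a time
$\tau\leq t$ at which $U_\mu(x(s))+\log s$ is largest on $(0,t]$. The potential
at time $\tau$ is at least the potential at time $t$. It is also hardly
decreasing at time $\tau$, so the momentum balance forces its gradient to be
small there if the actuated velocities are small. Self-recovery follows in a
few lines, and so does boundedness. The theorems and the reduction to first
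order belong to Chang and Jeon; we reprove the reduction to keep the paper
self-contained. The way $\tau$ is chosen combines two classical ideas:
evaluating a differential equation at near-extremal times, as in the
fluctuation lemma of Hirsch, Hanisch and Gabriel \cite{HiHaGa85}, and
perturbing a function to obtain an extremum at which its derivative is
controlled, as in Ekeland's principle \cite{Ek74}. Our contribution is the
proof that results from applying them here. It invokes none of the cited
results.

\section{Main Results}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm,
and $\preceq$ for the usual order on symmetric matrices. Theorem numbers in
\cite{ChJe13b} refer to the arXiv version.

\subsection{Equations of Motion and the Momentum Balance}

Consider a mechanical system with coordinates $(x,y)\in\mathbb R^r\times Q_2$,
where $Q_2$ is a manifold and angles among the components of $x$ are lifted to
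$\mathbb R$. Its Lagrangian is
\[
L=\tfrac12\,\dot x^TA\dot x+\dot x^TB\dot y+\tfrac12\,\dot y^TC\dot y-V,
\]
with a symmetric positive definite mass matrix. In the notation of
\cite{ChJe13b}, $A=(m_{\alpha\beta})$ and $B=(m_{\alpha a})$. The standing
assumptions, numbered as in that paper, are these.
\begin{itemize}
\item[A1)] $A$, $B$, $C$ and $V$ do not depend on $x$.
\item[A2)] The controls act on $y$ only.
\item[A3)] The force on $x$ is $-K(x)\dot x$, where $K=(k_{\alpha\beta})$ is of
class $C^1$.
\item[A4)] $K$ is symmetric, and
$\partial k_{\alpha\beta}/\partial x^\gamma
=\partial k_{\alpha\gamma}/\partial x^\beta$ for all $\alpha,\beta,\gamma$.
\end{itemize}
No sign condition is placed on $K$. The Euler--Lagrange equation for $x$ is
\begin{equation}\label{eq:EL}
\frac{d}{dt}\,(A\dot x+B\dot y)=-K(x)\dot x .
\end{equation}
We fix a motion $(x(t),y(t))$, $t\geq0$. It is enough that the motion be $C^1$
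and satisfy \eqref{eq:EL} in integrated form, so the controls may be
discontinuous. The equation for $y$ will not be needed.

\begin{lemma}[Momentum Balance \cite{ChJe13b}]\label{lem:balance}
There is a function $U$ on $\mathbb R^r$ with Hessian $K$, and
$\mu=A\dot x+B\dot y+\nabla U(x)$ is constant along the motion. Thus
$U_\mu(x)=U(x)-\mu\cdot x$ satisfies
\begin{equation}\label{eq:balance}
\nabla U_\mu(x)=-(A\dot x+B\dot y)\qquad\text{for all }t\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
A $C^1$ vector field $F$ on $\mathbb R^r$ with symmetric Jacobian is a
gradient, since
\[
\nabla\int_0^1F(sx)\cdot x\,ds=\int_0^1\frac{d}{ds}\big(sF(sx)\big)\,ds=F(x).
\]
By A4), this applies to each row of $K$, giving a field $h$ with Jacobian $K$,
and then to $h$, giving $U$. As $\frac{d}{dt}\nabla U(x)=K(x)\dot x$, equation
\eqref{eq:EL} says that $\mu$ is constant.
\end{proof}

\subsection{Self-Recovery and Boundedness}

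Both theorems assume that there are positive constants $c_1,c_2,c_3$ with
\begin{equation}\label{eq:inertia}
c_1I\preceq A(y(t))\preceq c_2I,\qquad \|B(y(t))\|\leq c_3
\qquad\text{for all }t\geq0 .
\end{equation}
Both will be read off from the next lemma.

\begin{lemma}\label{lem:key}
Suppose that \eqref{eq:inertia} holds and that $U_\mu$ is bounded below. Then
there are times $\tau=\tau(t)\in(0,t]$, with $\tau\to\infty$ as $t\to\infty$,
such that
\begin{align}
U_\mu(x(t))&\leq U_\mu(x(\tau)),\label{eq:value}\\
\|\nabla U_\mu(x(\tau))\|&\leq
c_3\Big(1+\frac{c_2}{c_1}\Big)\|\dot y(\tau)\|+\frac{c_2}{\sqrt{c_1\tau}}\,.
\label{eq:gradient}
\end{align}
\end{lemma}

\begin{proof}
The function
\[
g(s)=U_\mu(x(s))+\log s
\]
tends to $-\infty$ as $s\to0$, so it attains its maximum on $(0,t]$ at some
$\tau$. Since $g(\tau)\geq g(t)\to\infty$ and $g$ is bounded above on bounded
intervals, $\tau\to\infty$. Inequality \eqref{eq:value} follows from
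$g(t)\leq g(\tau)$ and $\log t\geq\log\tau$. No value of $g$ to the left of
$\tau$ exceeds $g(\tau)$, so $g'(\tau)\geq0$. By \eqref{eq:balance}, at time
$\tau$ this reads $\dot x\cdot(A\dot x+B\dot y)\leq1/\tau$, whence
\[
c_1\|\dot x\|^2\leq c_3\|\dot y\|\,\|\dot x\|+\frac1\tau,
\qquad\text{and so}\qquad
\|\dot x\|\leq\frac{c_3}{c_1}\|\dot y\|+\frac1{\sqrt{c_1\tau}}\,.
\]
Substituting into $\|\nabla U_\mu(x)\|\leq c_2\|\dot x\|+c_3\|\dot y\|$ gives
\eqref{eq:gradient}.
\end{proof}

For self-recovery, Chang and Jeon make three assumptions on the potential.
\begin{itemize}
\item[A5)] $U_\mu$ has exactly one critical point $x_e$, which is a minimum.
\item[A6)] $\inf_{\|x-x_e\|\geq\delta_1}U_\mu(x)>U_\mu(x_e)$ for some
$\delta_1>0$.
\item[A7)] $\inf_{\|x-x_e\|\geq\delta_2}\|\nabla U_\mu(x)\|>0$ for some
$\delta_2>0$.
\end{itemize}
The minimum is global: by A6), $U_\mu$ attains its infimum, and it can do so
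only at a critical point. Moreover, for any sequence $z_j$ in $\mathbb R^r$,
\begin{equation}\label{eq:seq}
\nabla U_\mu(z_j)\to0\quad\text{or}\quad U_\mu(z_j)\to U_\mu(x_e)
\qquad\Longrightarrow\qquad z_j\to x_e .
\end{equation}
Indeed, the sequence is bounded, by A7) or A6) respectively, and each of its
cluster points is a critical point or a global minimum, hence equal to $x_e$.

The following is Theorem 2.3 of \cite{ChJe13b}.

\begin{theorem}[Damping-Induced Self-Recovery]\label{thm:recovery}
Assume A1)--A7) and \eqref{eq:inertia}. If $\dot y(t)\to0$ as $t\to\infty$,
then $x(t)\to x_e$ and $\dot x(t)\to0$. If in addition $\dot x(0)=0$ and
$\dot y(0)=0$, then $x(t)\to x(0)$.
\end{theorem}

\begin{proof}
Let $t\to\infty$. By \eqref{eq:gradient}, $\nabla U_\mu(x(\tau))\to0$, so
$x(\tau)\to x_e$ by \eqref{eq:seq}. Then \eqref{eq:value} gives
\[
U_\mu(x_e)\leq U_\mu(x(t))\leq U_\mu(x(\tau))\longrightarrow U_\mu(x_e),
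\]
so $x(t)\to x_e$ by \eqref{eq:seq} again. By \eqref{eq:balance},
$c_1\|\dot x\|\leq\|\nabla U_\mu(x)\|+c_3\|\dot y\|\to0$. For a start from
rest, \eqref{eq:balance} at $t=0$ shows that $x(0)$ is a critical point, so
$x(0)=x_e$.
\end{proof}

The same lemma gives Theorem 2.5 of \cite{ChJe13b}.

\begin{theorem}[Damping-Induced Boundedness]\label{thm:bounded}
Assume A1)--A4) and \eqref{eq:inertia}, and suppose that $U_\mu(x)\to\infty$
and $\|\nabla U_\mu(x)\|\to\infty$ as $\|x\|\to\infty$. If $\dot y(t)$ is
bounded, then so is $x(t)$.
\end{theorem}

\begin{proof}
The function $U_\mu$ is bounded below, so Lemma \ref{lem:key} applies. For
large $t$, the gradient $\nabla U_\mu(x(\tau))$ is bounded by
\eqref{eq:gradient}, and hence $x(\tau)$ is bounded. By \eqref{eq:value},
$U_\mu(x(t))$ is then bounded above, and hence $x(t)$ is bounded.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:recovery} in \cite{ChJe13b} chooses six
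quantities $\epsilon,\delta,\epsilon_1,\ell,T_1,T$ in succession, and it
completes a square in the inverse inertia matrix to obtain a decay rate outside
a sublevel set. Here the only choice is $\tau$, and the only dynamical estimate
is a scalar quadratic inequality at that instant. We never show that the
potential decreases or that any set is invariant. Nor do we first show that
$x(t)$ is bounded, as an argument by limit sets would require.
\end{remark}

\begin{remark}
Assumptions A3) and A4) enter only through the existence of a $C^2$ function
with Hessian $K$. The proofs therefore also cover the diagonal damping
$K=\operatorname{diag}(k_1(x^1),\dots,k_r(x^r))$ with merely continuous entries
that is considered in \cite[Section 2.3]{ChJe13b}.
\end{remark}

\section{Examples}

The first example shows why the logarithm is needed. The second shows that
Lemma \ref{lem:key} yields explicit bounds.

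\subsection{The Stool and the Wheel}

Here $r=1$, and $A$, $B$ and $K=k$ are positive constants. For a start from
rest at $x=0$ we may take $U_\mu(x)=\frac12kx^2$, and \eqref{eq:balance}
becomes $A\dot x+kx=-B\dot y$. Suppose that the wheel is at rest relative to
the stool from time $t_0$ on, so that $x$ decays exponentially after $t_0$. The
maximum of $U_\mu(x(s))$ over $[0,t]$ is the same for all $t\geq t_0$. It
records the largest excursion of the stool and says nothing about recovery. In
contrast, $U_\mu(x(s))+\log s$ eventually increases to infinity, and
$\tau(t)=t$ for large $t$. The logarithm is thus large enough to push $\tau$
past any transient, while its derivative vanishes in the limit.

\subsection{Constant Damping with Variable Inertia}

Let $K\succeq kI$ be constant, with $k>0$, and let the system start from rest
and satisfy \eqref{eq:inertia}. The three-link manipulator of
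\cite[Section 3.2]{ChJe13b} is of this kind, with $k=3$. Put $e=x-x(0)$. Up to
a constant, $U_\mu=\frac12e^TKe$, and \eqref{eq:value} gives
\[
k\|e(t)\|^2\leq e(t)^TKe(t)\leq e(\tau)^TKe(\tau)\leq\frac1k\|Ke(\tau)\|^2 .
\]
Since $Ke(\tau)=\nabla U_\mu(x(\tau))$, it follows from \eqref{eq:gradient}
that
\[
\limsup_{t\to\infty}\|x(t)-x(0)\|\leq
\frac{c_3}{k}\Big(1+\frac{c_2}{c_1}\Big)\limsup_{t\to\infty}\|\dot y(t)\| .
\]
This one inequality expresses both the boundedness and the return of $x$. We do
not claim that its constant is sharp.

\section{Conclusion and Future Work}

Under the hypotheses of Chang and Jeon, self-recovery and boundedness both
follow from the momentum balance at a maximum point of $U_\mu(x(s))+\log s$.
The argument relies on the first integral \eqref{eq:balance}, and so on Abelian
symmetry and a Hessian damping matrix. The question raised in \cite{ChJe13b} of
what happens for non-Abelian symmetry is not addressed here.

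\end{document}
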